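# Learning Ising Models in Earthmover Distance: From Constant to Linear Sample Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how the sample complexity of learning a bounded-degree Ising model in normalized earthmover distance depends on the number $n$ of variables. Our main result is a sharp transition at the tree uniqueness threshold. For a known graph, a closed-form local estimator achieves error $\epsilon$ from a number of samples independent of $n$, up to and including the threshold. Everywhere beyond the threshold the sample complexity is $\Theta(n/\epsilon^2)$, the same as for total variation. The lower bound is information-theoretic and holds for improper learners. An unknown graph adds at most a factor of $\log n$ to our upper bounds. We also prove a nearly linear lower bound for nearest-neighbor models on the square grid. It implies that Wasserstein tomography of Gibbs states from polylogarithmically many copies cannot be extended to all temperatures.

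## 1 Introduction

Learning a graphical model in total variation takes a number of samples proportional to its size, because small errors at individual variables accumulate. It is therefore natural to measure error per variable. Abbeel, Koller and Ng (2005) showed how much this can save. They wrote each parameter of a factor graph in terms of a few local probabilities at a default assignment. The resulting estimator has small KL-divergence per variable from a sample whose size does not grow with the network, at any fixed temperature.

Small KL-divergence per variable does not ensure that samples from the learned model resemble true ones. Two models that favor opposite magnetizations can be close in that sense. The normalized earthmover distance, also called the Wasserstein or Ornstein distance, does give such a guarantee. It is at most $\epsilon$ when a learned sample can be turned into a true sample by editing an expected $\epsilon$ fraction of its coordinates.

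Existing results for learning in this distance assume high temperature, a transportation inequality, or decay of correlations (Moitra et al., 2021; Rouzé & Stilck França, 2024; Onorati et al., 2023). Under such assumptions, polylogarithmically many samples can suffice. Parameters, on the other hand, can be learned from $O(\log n)$ samples at every fixed temperature. This leaves open whether earthmover learning needs a mixing assumption at all. For bounded-degree models we know of no earlier lower bound that grows faster than $\log n$, and no general upper bound that grows more slowly than $n$.

We settle this question. Consider Ising models with degree at most $\Delta$ and couplings of magnitude at most $\beta$. Put $\lambda=(\Delta-1)\tanh\beta$, so that $\lambda=1$ is the tree uniqueness threshold. We prove the following bounds on the sample complexity.

| | Known graph | Unknown graph |
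|---|---|---|
| $\lambda<1$ | $\Theta(\epsilon^{-2})$ | $\Theta(\epsilon^{-2}\log n)$ |
| $\lambda=1$ | $O(\epsilon^{-8})$ | $O(\epsilon^{-8}\log n)$ |
| $\lambda>1$ | $\Theta(\epsilon^{-2}n)$ | $\Omega(\epsilon^{-2}n)$ and $O(\epsilon^{-2}n\log n)$ |

For $\lambda\le1$ we use the estimator of Abbeel et al., whose *average* parameter error does not depend on $n$. We show that this average controls the earthmover distance. This remains true at the threshold, where the total influence of a variable can be unbounded.

For $\lambda>1$ we build a model whose mass is divided among exponentially many distant clusters. Perturbations too small to estimate change the weights of the clusters, and moving mass between clusters requires linearly many edits. A version of this construction gives a lower bound of $\Omega(n/(\epsilon^2\log^2n))$ on the square grid.

## 2 Preliminaries

### 2.1 Ising Models and Earthmover Distance

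**Definition 1** (Ising model). *An Ising model on a graph $G$ with $n$ vertices is a distribution on $\{\pm1\}^n$ of the form*
$$P(x)\propto\exp\Big(\sum_{uv\in E(G)}J_{uv}x_ux_v+\sum_vh_vx_v\Big).$$
*The class $\mathcal I(G,\beta)$ consists of those with all $|J_{uv}|\le\beta$ and all $|h_v|\le1$.*

We set $J_{uv}=0$ on non-edges.

**Definition 2** (Earthmover distance). *For distributions $P,Q$ on $\Sigma^n$, let $W(P,Q)$ be the minimum, over couplings of $P$ and $Q$, of the expected Hamming distance $d_H$. Put $\bar d(P,Q)=W(P,Q)/n$.*

The metric $\bar d$ is at most the total variation distance. Call $f$ *$\Lambda$-Lipschitz* if $|f(x)-f(y)|\le\Lambda d_H(x,y)/n$. For such $f$ we have $|\mathbb E_Pf-\mathbb E_Qf|\le\Lambda\bar d(P,Q)$.

**Definition 3** (Sample complexity). *An estimator learns a class to within $\epsilon$ if, given IID samples from any member $P$, it returns a distribution $Q$ with $\bar d(P,Q)\le\epsilon$ with probability at least $2/3$. Let $m(n,\epsilon)$ be the least number of samples with which $\mathcal I(G,\beta)$ can be learned to within $\epsilon$ for every given $n$-vertex graph $G$ of degree at most $\Delta$.*

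The output $Q$ is unrestricted. Throughout, $\Delta\ge3$ and $\beta>0$ are fixed, $\theta=\tanh\beta$, and $\lambda=(\Delta-1)\theta$. Implicit constants depend only on $\Delta$ and $\beta$ unless stated otherwise. Lower bounds are for all $n\ge n_0$ and $\epsilon\le\epsilon_0$, where $n_0$ and $\epsilon_0>0$ are such constants. We write $\|\cdot\|$ and $\mathrm{dist}$ for the Euclidean norm and distance.

We use two standard facts.

- **Tilting.** If $P'\propto Pe^{\delta s}$ for a function $s$ with values $\pm1$, then the total variation distance between $P$ and $P'$ is at most $\tanh(|\delta|/2)$.
- **Fano's inequality.** Suppose $M$ distributions are pairwise more than $2\epsilon$ apart and have pairwise KL-divergence at most $\kappa$. Learning them to within $\epsilon$ from $m$ samples requires $m\kappa\ge\frac23\log M-\log2$.

### 2.2 The Canonical Parameterization

For a vertex $v$ and a set $B\not\ni v$, define
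$$L_v(x_B)=\frac12\log\frac{P(X_v=+1,\,X_B=x_B)}{P(X_v=-1,\,X_B=x_B)}.$$
If $B$ contains the neighbors of $v$, then $L_v(x_B)=h_v+\sum_uJ_{uv}x_u$. Take the all-ones vector $\mathbf 1$ as the default assignment, and let $\mathbf 1^u$ be this vector with coordinate $u$ flipped. For such $B$,
$$J_{uv}=\tfrac12\big(L_v(\mathbf 1_B)-L_v(\mathbf 1^u_B)\big),\qquad h_v=L_v(\mathbf 1_B)-\sum_uJ_{uv}.\tag{1}$$
These identities are the Markov blanket canonical factors of Abbeel et al., specialized to Ising models.

For $P\in\mathcal I(G,\beta)$, every assignment to at most $2\Delta+1$ variables has probability at least $p_0=(1+e^{2+2\Delta\beta})^{-(2\Delta+1)}$.

## 3 Learning up to the Threshold

### 3.1 Parameter Estimation Algorithm

The Canonical-Estimate algorithm receives $G$ and $m$ samples. It proceeds as follows.

- Form estimates $\hat L_v$ from empirical probabilities, raising any probability below $p_0$ to $p_0$.
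- Evaluate Eqn. (1) with $B$ equal to the set of neighbors of $v$, using one fixed endpoint for each edge.
- Clip the couplings to $[-\beta,\beta]$ and the fields to $[-1,1]$. Return the resulting model $\tilde P$.

For two models with parameters $(J,h)$ and $(J',h')$, put
$$e_v=|h_v-h'_v|+\sum_u|J_{uv}-J'_{uv}|,\qquad\bar e=\frac1n\sum_ve_v.$$

**Proposition 1.** *Canonical-Estimate uses $O(nm)$ arithmetic operations. The models $P$ and $\tilde P$ satisfy $\mathbb E\bar e=O(m^{-1/2})$.*

*Proof.* Each parameter involves $O(1)$ probabilities, each over $O(1)$ variables. An empirical probability has expected absolute error at most $m^{-1/2}$, and the logarithm is $p_0^{-1}$-Lipschitz on $[p_0,1]$. Clipping to an interval that contains the true value cannot increase the error. □

### 3.2 From Parameter Error to Earthmover Distance

For a graph $H$, let $\chi_H(v)$ be the sum of $\theta^{\text{length}}$ over all self-avoiding paths starting at $v$, including the path of length zero. Thus
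$$\chi_H(v)=1+\theta\sum_{u\sim v}\chi_{H-v}(u).$$
The next lemma uses a known recursive coupling (see Section 6.2).

**Lemma 2.** *Let $P,P'$ be Ising models on $H$ with couplings in $[-\beta,\beta]$ and arbitrary real fields. Then*
$$W\big(P(\cdot\mid X_v=+1),P(\cdot\mid X_v=-1)\big)\le\chi_H(v),\tag{2}$$
$$W(P,P')\le\sum_ve_v\chi_H(v).\tag{3}$$

*Proof.* We prove Eqn. (2) by induction on the number of vertices. The two conditional models on $H-v$ differ by $2J_{uv}$ in the field at each neighbor $u$. Change these fields one at a time. Two consecutive models have the same conditional distributions given $X_u$, and their marginals at $u$ differ by at most $\theta$. By induction, their $W$-distance is at most $\theta\chi_{H-v}(u)$. Summing over $u$ and adding one for $v$ gives Eqn. (2).

For Eqn. (3), change one parameter at a time. Changing $h_v$ by $\delta$ costs at most $|\delta|\chi_H(v)$, by the same argument. Changing $J_{uv}$ by $\delta$ moves the law of $(X_u,X_v)$ by at most $|\delta|$ and preserves the conditionals given that pair. By Eqn. (2), any two of these conditionals are within $\chi_{H-v}(u)+\chi_{H-u}(v)\le\chi_H(u)+\chi_H(v)$. Summing the costs finishes the proof. □

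If $\lambda<1$, then $\chi_G(v)\le1+\Delta\theta/(1-\lambda)$, and so $\bar d(P,P')=O(\bar e)$. At $\lambda=1$ the sum defining $\chi_G(v)$ can grow with $n$. We handle this case by first coupling a sparse random set of vertices, which cuts most long paths.

**Lemma 3.** *If $\lambda=1$, then all $P,P'\in\mathcal I(G,\beta)$ satisfy $\bar d(P,P')=O(\bar e^{1/4})$.*

*Proof.* Let $S$ contain each vertex independently with probability $\rho\in(0,1]$. Put $\chi_v=\chi_{G-(S\setminus v)}(v)$. Counting paths gives
$$\mathbb E\chi_v\le1+\sum_{\ell\ge1}\Delta(\Delta-1)^{\ell-1}\theta^\ell(1-\rho)^\ell\le2/\rho.$$
Let $a_v$ be the length of the range of $P(X_v=1\mid X_{S\setminus v}=\cdot)$, plus the same quantity for $P'$.

*Step 1: $\mathbb Ea_v=O(\rho^{1/3})$.* Let $f(x)=\operatorname{artanh}(\theta\tanh x)$. Its derivative is
$$f'(x)=\theta\,\frac{1-\tanh^2x}{1-\theta^2\tanh^2x},$$
which is even, decreases in $|x|$, and is at most $\theta(1-(1-\theta^2)\tanh^2x)$. Hence $f$ is increasing and concave on $[0,\infty)$, and $|f(x)-f(y)|\le2f(|x-y|/2)$. Also $f(x)\le\theta x-c_0x^3$ on $[0,\Delta\beta]$ for some $c_0>0$.

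For induced subgraphs $H$ of $G$, define recursively
$$s_H(v)=\sum_{u\sim v\text{ in }H}y_{H-v}(u),\qquad y_H(v)=\begin{cases}\beta&v\in S,\\ f(s_H(v))&v\notin S.\end{cases}$$
Take any model on $H$ with couplings in $[-\beta,\beta]$ and arbitrary fields. We claim that the half log-odds of $X_v$, given the spins of $H$ in $S\setminus v$, lies in an interval of length $2s_H(v)$.

To see this, telescope the odds over the neighbors $u_1,u_2,\dots$ of $v$. The half log-odds equals
$$h_v+\sum_i\operatorname{artanh}\big(\tanh J_{u_iv}\cdot\mathbb E_iX_{u_i}\big).$$
Here $\mathbb E_i$ is the conditional expectation in the model on $H-v$ with added field $+J_{u_jv}$ at $u_j$ for $j<i$, and $-J_{u_jv}$ for $j>i$. If $u_i\in S$, the $i$th term varies by at most $2\beta$. Otherwise it varies by at most $2f(s_{H-v}(u_i))$, by induction and the inequality above applied with $|\tanh J_{u_iv}|\le\theta$ in place of $\theta$. This proves the claim, and gives $a_v\le2s_G(v)$.

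Let $y^*\le\beta$ be the largest value of $\mathbb Ey_H(v)$ over pairs with $\deg_H(v)\le\Delta-1$. Every neighbor of $v$ has degree at most $\Delta-1$ in $H-v$. By Jensen's inequality and $\lambda=1$,
$$y^*\le\rho\beta+f((\Delta-1)y^*)\le\rho\beta+y^*-c_0(y^*)^3.$$
Therefore $y^*=O(\rho^{1/3})$, and $\mathbb Ea_v\le2\Delta y^*$.

*Step 2: the coupling.* Put $d_v=|P(X_v=1)-P'(X_v=1)|$. Fix $S$ and couple its spins optimally, one after another. A conditional probability given part of $S\setminus v$ is an average of those given all of it. So the spins at $v\in S$ disagree with probability at most $a_v+d_v$.

Given the two assignments to $S$, correct their disagreements one at a time using Eqn. (2). Then change the parameters of the conditional model on $G-S$ using Eqn. (3). This gives
$$W(P,P')\le\sum_{v\in S}(a_v+d_v)\chi_v+\sum_ve_v\chi_v.$$
The pair $(a_v,\chi_v)$ is independent of the event $v\in S$. Moreover, $a_v$ increases with $S$ and $\chi_v$ decreases, so Harris's inequality gives $\mathbb E[a_v\chi_v]\le\mathbb Ea_v\,\mathbb E\chi_v$. Averaging over $S$,
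$$W(P,P')\le2\sum_v(\mathbb Ea_v+d_v)+2n\bar e/\rho.$$

It remains to bound $\sum_v d_v$. Condition both models on $X_S=\mathbf 1$. This changes the difference of their marginals at $v\notin S$ by at most $a_v$. The conditional differences sum to at most the $W$-distance of the conditional models, so Eqn. (3) gives
$$\sum_vd_v\le|S|+\sum_va_v+\sum_ve_v\chi_v.$$
Averaging again yields $\bar d(P,P')=O(\rho^{1/3}+\bar e/\rho)$. Take $\rho=\min(1,\bar e^{3/4})$, the case $\bar e=0$ being trivial. □

### 3.3 Sample Complexity

**Theorem 4** (Known graph: up to the threshold). *If $\lambda<1$, then $m(n,\epsilon)=\Theta(\epsilon^{-2})$. If $\lambda=1$, then $m(n,\epsilon)$ is $\Omega(\epsilon^{-2})$ and $O(\epsilon^{-8})$. Canonical-Estimate attains both upper bounds.*

*Proof.* By Proposition 1 and Markov's inequality, $\bar e=O(m^{-1/2})$ with probability at least $2/3$. Lemmas 2 and 3 now give the upper bounds.

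For the lower bound, take $J=0$ and $h=10\epsilon\sigma$. Let $\sigma$ range over $e^{\Omega(n)}$ sign vectors at pairwise Hamming distance at least $n/4$. Comparing marginals shows that the models are at least $\frac14\tanh(10\epsilon)>2\epsilon$ apart. Their KL-divergences are $O(n\epsilon^2)$, and Fano's inequality applies. □

## 4 Learning Beyond the Threshold

We first give a general condition under which earthmover learning is hard. We then realize it with an error-correcting code, and simulate the code by an Ising model with any $\lambda>1$.

### 4.1 Clustered Distributions

In the next lemma, the functions $\varphi_c$ are soft indicators of clusters. Condition (A) says that a statistic $T$ varies in many directions. Condition (B) says that the cluster nearly determines $T$.

**Lemma 5.** *Let $P$ be a distribution on $\Sigma^n$, with $\Sigma$ finite, and let $T:\Sigma^n\to[-1,1]^D$. Let $\varphi_c:\Sigma^n\to[0,1]$ be $\Lambda$-Lipschitz functions with disjoint supports, and let $t_c\in\mathbb R^D$. Suppose that for some $\alpha\in(0,1)$, with expectations under $P$:*

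*(A) $\mathbb E\,\mathrm{dist}(T,U)\ge2\alpha\sqrt D$ for every affine subspace $U$ of dimension at most $\alpha D$;*

*(B) $\mathbb E[1-\sum_c\varphi_c]+D^{-1/2}\sum_c\mathbb E[\varphi_c\|T-t_c\|]\le\alpha/2$.*

*Put $P_\eta\propto Pe^{\langle\eta,T\rangle}$. For large $D$ and small $\epsilon$, learning $\{P_\eta:\|\eta\|\le1\}$ to within $\epsilon$ requires $\Omega(D/\epsilon^2)$ samples. All constants depend only on $\alpha$ and $\Lambda$.*

*Proof.* Put $\bar T=T-\mathbb ET$, so that $\|\bar T\|\le2\sqrt D$ and $\mathbb E\|\bar T\|^2\le D$. Discard any $c$ with $\mathbb E\varphi_c=0$, and define
$$w_c=\mathbb E\varphi_c,\qquad g_c=\mathbb E[\varphi_c\bar T]/w_c,\qquad F(\eta)=\sum_cw_c|\langle\eta,g_c\rangle|.$$

*Step 1: the seminorm $F$ is rarely small.* Let $U$ be a linear subspace of dimension at most $\alpha D$. For every $x$,
$$\mathrm{dist}(g_c,U)\ge\mathrm{dist}(\bar T(x),U)-\|T(x)-t_c\|-\|t_c-\mathbb ET-g_c\|.$$
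By convexity, $w_c\|t_c-\mathbb ET-g_c\|\le\mathbb E[\varphi_c\|T-t_c\|]$. Multiply the displayed inequality by $\varphi_c(x)$, take expectations, and sum over $c$. Since $\mathrm{dist}(\bar T,U)\le2\sqrt D$, conditions (A) and (B) give
$$\sum_cw_c\,\mathrm{dist}(g_c,U)\ge\alpha\sqrt D.\tag{4}$$

The matrix $\sum_cw_cg_cg_c^\top$ has trace at most $D$. Let $U$ be spanned by its eigenvectors with eigenvalue above $1/\alpha$, so that $\dim U\le\alpha D$. Let $\Pi$ project onto $U^\perp$.

By Cauchy–Schwarz, $F(\Pi z)\le\alpha^{-1/2}\|z\|$, so $F\circ\Pi$ has Euclidean Lipschitz constant at most $\alpha^{-1/2}$. For a standard Gaussian vector $\xi$, Eqn. (4) gives $\mathbb EF(\Pi\xi)\ge\frac34\alpha\sqrt D$. Anderson's inequality says that translating a centered Gaussian cannot increase the mass of a symmetric convex set. Apply it conditionally on $(I-\Pi)\xi$, and then use Gaussian concentration:
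$$\Pr\big[F(\xi)\le\tfrac14\alpha\sqrt D\big]\le\Pr\big[F(\Pi\xi)\le\tfrac14\alpha\sqrt D\big]\le e^{-\alpha^3D/8}.\tag{5}$$

*Step 2: linearization.* Set $s=32\Lambda\epsilon/\alpha$, and take $\epsilon$ small enough that $320s\le\alpha/8$. Draw $\eta=s\xi/\sqrt D$.

Write $u=\langle\eta,\bar T\rangle$ and $A_\eta=\mathbb E_Pe^u\ge1$. The function $e^u-1-u$ is nonnegative and has $P$-mean $A_\eta-1$. Hence
$$R(\eta):=\mathbb E_P\big|e^u/A_\eta-1-u\big|\le2(A_\eta-1).$$
For fixed $x$, the variable $u$ is a centered Gaussian of variance at most $4s^2$. Thus $\mathbb E_\eta A_\eta\le e^{2s^2}\le1+4s^2$. Call $\eta$ *good* if $\|\eta\|\le1$ and $R(\eta)\le160s^2$. By Markov's inequality, $\eta$ is good with probability at least $0.9$.

Every signed sum $\sum_c\pm\varphi_c$ is $2\Lambda$-Lipschitz, because the supports are disjoint. For good $\eta,\eta'$ it follows that
$$F(\eta-\eta')\le\sum_c\big|\mathbb E_{P_\eta}\varphi_c-\mathbb E_{P_{\eta'}}\varphi_c\big|+320s^2\le2\Lambda\bar d(P_\eta,P_{\eta'})+\alpha s/8.$$

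Fix any distribution $Q$. Let $p(Q)$ be the probability that $\eta$ is good and $\bar d(Q,P_\eta)\le\epsilon$. If two independent draws both have this property, then $F(\eta-\eta')\le4\Lambda\epsilon+\alpha s/8=\alpha s/4$. The difference $\eta-\eta'$ is distributed as $\sqrt2s\xi/\sqrt D$. So Eqn. (5) bounds $p(Q)^2$, and
$$p(Q)\le e^{-\alpha^3D/16}.\tag{6}$$

*Step 3: information.* Since $A_\eta\ge1$ and $\mathbb E_P[ue^u]\ge0$, we have $\mathrm{KL}(P_\eta\|P)\le\mathbb E_P[ue^u]$. The average of the right side over $\eta$ is at most $4s^2e^{2s^2}\le8s^2$. Hence the output $Q$ of any estimator using $m$ samples has mutual information $I(\eta;Q)\le8ms^2$.

Suppose the estimator learns the class. Consider the event that $\eta$ is good and $\bar d(Q,P_\eta)\le\epsilon$. It has probability at least $0.6$ under the joint law of $(\eta,Q)$. Under the product of the marginals, its probability is bounded by Eqn. (6). Data processing gives
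$$8ms^2\ge0.6\,\alpha^3D/16-\log2,$$
and so $m=\Omega(D/\epsilon^2)$. □

### 4.2 Clusters from Codes

A *check* on $y\in\{\pm1\}^N$ requires a specified set of bits to have product $1$. Let $\mathrm{viol}(y)$ count the violated checks, and call $y$ a *codeword* if there are none. We use the following standard consequence of the expansion of random biregular graphs.

**Proposition 6** (see Sipser & Spielman, 1996). *There are absolute constants $k$ and $\gamma\in(0,1)$ such that, for every large even $N$, some system of at most $N/2$ checks on $N$ bits has these properties. Each check has at most $k$ bits, and each bit is in at most $k$ checks. For every set $A$ of at most $\gamma N$ bits, at least $|A|$ checks contain exactly one bit of $A$.*

Fix such a system. Applying the last property to the set where $y$ and $y'$ differ gives
$$d_H(y,y')\le\gamma N\ \Longrightarrow\ d_H(y,y')\le\mathrm{viol}(y)+\mathrm{viol}(y').\tag{7}$$
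The codewords form a group of size at least $2^{N/2}$. By Eqn. (7), distinct codewords are more than $\gamma N$ apart. For $z\in\mathbb R^N$, write $|z|_1=\frac1N\sum_i|z_i|$.

**Lemma 7.** *Let $P$ be a distribution on $\Sigma^n$ and let $\delta\le1$. Let $Z:\Sigma^n\to\mathbb R^N$ be $\Lambda_0$-Lipschitz for the norm $|\cdot|_1$. Suppose $Y:\Sigma^n\to\{\pm1\}^N$ satisfies $\mathbb E|Z-Y|_1\le\delta$ and $\mathbb E\,\mathrm{viol}(Y)\le\delta N$. Then there are $(\Lambda_0/\gamma)$-Lipschitz functions $\varphi_c:\Sigma^n\to[0,1]$ with disjoint supports, indexed by certain $c\in\{\pm1\}^N$, such that*
$$\mathbb E\Big[1-\sum_c\varphi_c\Big]\le7\sqrt\delta/\gamma,\qquad\sum_c\mathbb E\big[\varphi_c|Y-c|_1\big]\le8\sqrt\delta.$$

*Proof.* Among the vectors that violate at most $\sqrt\delta N$ checks, choose a maximal set of centers $c$ at pairwise Hamming distance greater than $\gamma N$. By maximality and Eqn. (7), every such vector is within $4\sqrt\delta$ of a center in $|\cdot|_1$. The vector $Y$ violates more checks with probability at most $\sqrt\delta$. So $r=\min_c|Z-c|_1$ has mean at most $\delta+4\sqrt\delta+2\sqrt\delta\le7\sqrt\delta$.

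Put $\varphi_c=\max(0,1-|Z-c|_1/\gamma)$. The centers are more than $2\gamma$ apart in $|\cdot|_1$, so the supports are disjoint and $1-\sum_c\varphi_c\le r/\gamma$. Where $\varphi_c>0$, the center nearest to $Z$ is $c$, and so $|Y-c|_1\le|Y-Z|_1+r$. □

### 4.3 Phase Gadgets

When $\lambda>1$, a large piece of an Ising model can act as a single spin with many connections. We derive the version of this fact that we need, in the manner of Sly and Sun (2014), from the following result.

**Proposition 8** (Montanari et al., 2012, Theorem 2.4). *Let $\lambda>1$. Consider $\Delta$-regular graphs that have edge expansion bounded below and converge locally to the $\Delta$-regular tree. Give them the Ising model with all couplings $\beta$ and no fields, conditioned on positive total spin. For every $R$, the spins within distance $R$ of a uniformly random vertex converge in distribution to those around the root under the plus Gibbs measure $\nu$ of the tree.*

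Random regular graphs supply such a sequence. We also use standard properties of $\nu$ for $\lambda>1$ (Georgii, 2011). It has trivial tail and mean spin $a\in(0,1)$. Its edge marginal is $\nu(z,z')\propto e^{\beta zz'}(1+rz)(1+rz')$ for some $r\in(0,1)$.

**Lemma 9.** *Let $\lambda>1$, let $K$ be even, and let $\delta'>0$. There is a graph $\Gamma$ of degree at most $\Delta$, with $K$ designated vertices (ports) of degree $\Delta-1$, that has the following property. Give $\Gamma$ couplings $\beta$ and no fields. Let $M$ be the mean spin and $Y$ its sign, with ties broken by the first spin. Then for all $y\in\{\pm1\}$ and $z\in\{\pm1\}^K$,*
$$e^{-\delta'}\le\frac{\Pr(Y=y,\ \text{ports}=z)}{\frac12\prod_{i}\frac{1+ryz_i}{2}}\le e^{\delta'},\qquad\mathbb E\big[|M-aY|\,\big|\,Y=y,\ \text{ports}=z\big]\le\delta'.$$

*Proof.* Take limits along a sequence of graphs as in Proposition 8. The total spin lies in any fixed bounded interval with probability $o(1)$. Indeed, given the spins outside a linear-size independent set, the spins inside are independent with variances bounded below.

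Choose $K/2$ independent, uniformly random oriented edges. Fix $R$. For a chosen edge $e$, let $q_e$ be the conditional law of its two spins given all spins at distance at least $R$ from it. With probability $1-o(1)$, the other chosen edges lie among those distant spins. With probability $1-o(1)$, the sign of the sum of the distant spins equals $Y$.

Hence, given $Y=1$, replacing the spins of $e$ by an independent draw from $\nu$ changes the joint law of the chosen edges by at most
$$\mathbb E[\mathrm{TV}(q_e,\nu)\mid Y=1]+o(1)$$
in total variation, on average over the edges. By Proposition 8, this converges to the same expectation under $\nu$. That limit tends to zero as $R\to\infty$, by tail triviality.

Replace the edges one at a time. Their joint law given $Y=1$ approaches the product of the edge marginals of $\nu$, in expected total variation. The same argument for one and two edges gives $\mathbb E[M\mid Y=1]\to a$ and $\mathbb E[M^2\mid Y=1]\to a^2$. By spin-flip symmetry, $\mathbb E|M-aY|\to0$.

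Fix vertex-disjoint choices of edges along which the total variation tends to zero, and call their endpoints ports. Every value of $(Y,\text{ports})$ has probability bounded below. So these probabilities converge multiplicatively, and the conditional means of $|M-aY|$ tend to zero.

Now delete the chosen edges. This removes the factors $e^{\beta zz'}$ from the law of the ports and leaves the law given $(Y,\text{ports})$ unchanged. A large enough graph in the sequence serves as $\Gamma$. □

### 4.4 Sample Complexity

**Theorem 10** (Known graph: beyond the threshold). *If $\lambda>1$, then $m(n,\epsilon)=\Theta(n/\epsilon^2)$.*

*Proof.* Ising models on a given graph with edge set $E$ can be learned to expected total variation error $O(\sqrt{(n+|E|)/m})$ (Devroye et al., 2020). This gives the upper bound.

For the lower bound, choose $\alpha>0$ with $\alpha\le a\sqrt\gamma/20$ and $(1+16/\sqrt\gamma)^\alpha\le e^{1/10}$. Let $\delta>0$ be small in terms of $\alpha$, $a$ and $\gamma$. Put $b=2/\delta$ and define
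$$\pi(y)\propto e^{-b\,\mathrm{viol}(y)},\qquad y\in\{\pm1\}^N.$$

*Step 1: a pairwise model.* For each check and each assignment $z$ that satisfies it, add an auxiliary variable $s\in\{0,1\}$ with weight
$$\big((e^b-1)e^{-B\,d_H(y_{\text{check}},z)}\big)^s.$$
This is a pairwise interaction, since $d_H(y_{\text{check}},z)$ is affine in $y$. Summing out $s$ gives $e^b$ when $y_{\text{check}}=z$, and a number in $[1,1+e^{b-B}]$ otherwise. For a large enough constant $B$, the marginal law of $y$ is therefore at most $e^{N/20}\pi$. After recoding each $s$ as a sign, we have an Ising model with at most $2^kN$ spins. Its degrees and parameters are bounded independently of $N$.

*Step 2: reducing the degrees and couplings.* Replace each spin by a copy of $\Gamma$, whose sign $Y$ represents that spin. Under the product law in Lemma 9, a coupling $J$ between ports of two copies contributes a factor proportional to $1+r^2\tanh(J)yy'$. A field $h$ on a port contributes a factor proportional to $1+r\tanh(h)y$.

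Using $|J|\le\beta$, $|h|\le\frac12$, and each port at most once, products of such factors realize the model of Step 1 exactly. A constant number $K$ of ports per copy suffices. With this $K$, fix $\Gamma$ by taking $\delta'=\min(a\delta,2^{-k}/40)$.

Given $n$, let $N$ be the largest even integer with $2^k|\Gamma|N\le n$. Pad the construction to $n$ vertices with isolated ones. Call the graph $G$ and the model $P$. Then $G$ has degree at most $\Delta$, and $N=\Theta(n)$.

Let $T_i$ and $Y_i$ be the mean spin and the sign of the copy representing bit $i$. Each copy distorts the weights by a factor within $e^{\pm\delta'}$. Given all signs and ports, each copy has the conditional law of Lemma 9. Therefore
$$P(Y=y)\le e^{N/10}\pi(y),\qquad\mathbb E|T_i/a-Y_i|\le\delta.\tag{8}$$
Tilting by $\langle\eta,T\rangle$ with $\|\eta\|\le1$ changes each field by at most $1/|\Gamma|\le\frac12$. So every such $P_\eta$ is in $\mathcal I(G,\beta)$. It remains to verify the conditions of Lemma 5 with $D=N$.

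*Step 3: condition (B).* The normalizing constant of $\pi$ is at least one. By Eqn. (8),
$$P(\mathrm{viol}(Y)>\delta N/2)\le e^{N/10}2^Ne^{-N}=o(1).$$
So $\mathbb E\,\mathrm{viol}(Y)\le\delta N$ for large $N$. The map $Z=T/a$ is Lipschitz with constant $2n/(a|\Gamma|N)=O(1)$. Apply Lemma 7 and put $t_c=ac$. The entries of $T-t_c$ lie in $[-2,2]$, so
$$\|T-t_c\|^2/N\le2|Z-Y|_1+2|Y-c|_1.$$
By Cauchy–Schwarz, the left side of (B) is at most $7\sqrt\delta/\gamma+(2\delta+16\sqrt\delta)^{1/2}$. This is at most $\alpha/2$ for small $\delta$.

*Step 4: condition (A).* A set of Hamming diameter at most $\gamma N$ has $\pi$-mass at most $2^{-N/2}$, because its translates by codewords are disjoint and have equal mass.

Let $U$ be an affine subspace of dimension at most $\alpha N$. Its points of norm at most $2\sqrt N$ can be covered by $(1+16/\sqrt\gamma)^{\alpha N}\le e^{N/10}$ balls of radius $\sqrt{\gamma N}/4$. After doubling their radii, these balls contain every sign vector within $\sqrt{\gamma N}/4$ of $U$. The sign vectors in one doubled ball have Hamming diameter at most $\gamma N/4$. By Eqn. (8),
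$$P\big(\mathrm{dist}(Y,U)\le\sqrt{\gamma N}/4\big)\le e^{N/5}2^{-N/2}=o(1).$$
Thus $\mathbb E\,\mathrm{dist}(Y,U)\ge\sqrt{\gamma N}/5$ for large $N$, uniformly in $U$. Also $\mathbb E\|T-aY\|\le\sqrt{2\delta N}$. Applying the first bound to $U/a$ gives, for small $\delta$,
$$\mathbb E\,\mathrm{dist}(T,U)\ge a\sqrt{\gamma N}/5-\sqrt{2\delta N}\ge2\alpha\sqrt N.$$
Lemma 5 now gives the lower bound $\Omega(N/\epsilon^2)=\Omega(n/\epsilon^2)$. □

The hard models share their graph and their couplings, and differ only in their fields. The bound therefore holds even for a learner who is told every coupling.

### 4.5 Grids

The preceding construction uses expanders. The next theorem shows that expansion of the underlying graph is not needed. A *grid model* is a Gibbs distribution on the $L\times L$ grid with one factor for each site and each edge. Here $n=L^2$.

**Theorem 11** (Grids: sample complexity). *There are absolute constants $q$ and $\beta_0$ for which the following holds. Learning grid models with alphabet size $q$ and log-factors bounded in magnitude by $\beta_0$ to within $\epsilon$ requires $\Omega(n/(\epsilon^2\log^2n))$ samples.*

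*Proof.* Each site $z$ carries spins $x_z^0,\dots,x_z^k$, one in each of $k+1$ layers. Let $w=\lceil\log L\rceil$, and let $N$ be the largest multiple of four not exceeding $L/w$. Choose $N$ disjoint horizontal bands and $N$ disjoint vertical bands, each of width $w$ and length $L$. A *wire* is one layer of one band, with coupling $b>0$ between neighboring spins.

Since the code has dimension at least $N/2$, there are disjoint sets $I,I'$ of $N/4$ bits each on which a random codeword is jointly uniform. Assign wires to bits as follows.

- Bit $i$ owns layer $0$ of horizontal band $i$.
- Each check receives a vertical band, and its $t$th bit owns layer $t$ there. At one site of the band, add to the log-weight $b$ times the product of the spins in these layers.
- Each bit of $I'$ owns layer $1$ of one further vertical band.
- Each vertical wire is tied to its owner's horizontal wire by a coupling $b$ at one site where they cross.

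All other spins are free. This defines $P$. Let $Y_i$ be one fixed spin of the horizontal wire of $i$, and let $Z_i$ be the mean spin of that wire. The map $Z$ is $4$-Lipschitz for large $L$.

For $i\in I$ and $j\in I'$, put $T_{ij}=x_z^0x_z^1$ at one site $z$ where horizontal band $i$ crosses the further band of $j$. There are $D=N^2/16=\Theta(n/\log^2n)$ such statistics. For $\|\eta\|\le1$, the distribution $P_\eta$ is a grid model with log-factors bounded by $(k+1)b+1$.

*Condition (A).* For any codeword $c$, multiplying all wires of each bit $i$ by $c_i$ preserves $P$. It multiplies $T_{ij}$ by $c_ic_j$.Averaging over $c$ shows that $\mathbb E[TT^\top]$ is the identity. An affine subspace $U$ of dimension at most $D/4$ lies in a linear subspace $U'$ of dimension at most $D/4+1$. Then $\mathbb E\,\mathrm{dist}(T,U')^2\ge D/2$ and $\mathrm{dist}(T,U')\le\sqrt D$. So (A) holds with $\alpha=1/4$.

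*Condition (B).* We first apply Peierls's argument to an isolated wire. If two spins differ, some minimal edge cut separating them consists of disagreeing edges. Flipping one side shows that a given cut of $s$ edges has this property with probability at most $e^{-2bs}$.

A minimal cut is a self-avoiding path or cycle of the dual lattice, so there are $O(L^23^s)$ of size $s$. If $s\le w/2$, the cut fits in a square of side $s+2$ whose complement in the band is connected. That square must contain one of the two spins, which leaves $O(s^23^s)$ choices. Since $L\le e^w$, the sum over all cuts tends to zero as $b\to\infty$, uniformly for large $L$.

Given $\delta_0>0$, fix $b$ so that this sum and $(1-\tanh b)/2$ are both at most $\delta_0$. Every interaction in $P$ is a product of spins with a nonnegative coefficient. By the Griffiths–Kelly–Sherman inequality (Kelly & Sherman, 1968), adding such interactions cannot decrease the mean of any product of spins. So under $P$, two spins of a wire disagree with probability at most $\delta_0$. Likewise, each tie and each check term is violated with probability at most $\delta_0$.

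Union bounds now give
$$\mathbb E|Z-Y|_1\le2\delta_0,\qquad\mathbb E\,\mathrm{viol}(Y)\le(3k+1)\delta_0N,\qquad P(T_{ij}\ne Y_iY_j)\le4\delta_0.$$
Apply Lemma 7 and put $(t_c)_{ij}=c_ic_j$. The fraction of pairs with $Y_iY_j\ne c_ic_j$ is at most $2|Y-c|_1$. By Cauchy–Schwarz, the left side of (B) is $O(\delta_0^{1/4})$, which is at most $1/8$ for a small absolute constant $\delta_0$. Lemma 5 completes the proof. □

**Corollary 12** (Gibbs states). *For some fixed local dimension and temperature, learning the Gibbs states of commuting nearest-neighbor Hamiltonians with unit-bounded terms on the square grid, to quantum $W_1$ distance $\epsilon n$, requires $\Omega(n/(\epsilon^2\log^2n))$ copies. This holds even with entangled measurements.*

*Proof.* Grid models are diagonal Gibbs states, so any measurement of their copies can be simulated from as many classical samples. The quantum $W_1$ distance does not increase under single-site channels, and it equals $W$ on diagonal states (De Palma et al., 2021). Dephasing the output therefore gives a learner to which Theorem 11 applies. □

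## 5 Structure Learning

When the graph is unknown, we follow a second idea of Abbeel et al.: any set that predicts a variable nearly as well as its Markov blanket can stand in for that blanket. No lower bound on the edge strengths is needed. We compare log-odds instead of conditional entropies, which gives the optimal dependence on $\epsilon$ for $\lambda<1$.

The Canonical-Search algorithm proceeds as follows.

- For each $v$, choose a set $B_v\not\ni v$ of size at most $\Delta$ that minimizes
$$\max_{B\not\ni v,\ |B|\le\Delta}\ \max_x\big|\hat L_v(x_{B_v})-\hat L_v(x_{B_v\cup B})\big|.$$
- Let $\tilde G$ contain $uv$ exactly when $u\in B_v$ and $v\in B_u$.
- Evaluate Eqn. (1) with $B=B_v$, keeping only the edges of $\tilde G$, and clip as before.

For fixed $\Delta$ it runs in polynomial time.

**Theorem 13** (Unknown graph: sample complexity). *Consider the union of the classes $\mathcal I(G,\beta)$ over all $n$-vertex graphs of degree at most $\Delta$. Its sample complexity is $\Theta(\epsilon^{-2}\log n)$ if $\lambda<1$. It is $\Omega(\epsilon^{-2}\log n)$ and $O(\epsilon^{-8}\log n)$ if $\lambda=1$. It is $\Omega(\epsilon^{-2}n)$ and $O(\epsilon^{-2}n\log n)$ if $\lambda>1$. Canonical-Search attains the upper bounds for $\lambda\le1$.*

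*Proof.* By Hoeffding's inequality and a union bound, with probability at least $2/3$ every $\hat L_v(x_B)$ with $|B|\le2\Delta$ has error at most $\zeta=O(\sqrt{\log n/m})$. The true neighborhood then has objective value at most $2\zeta$, and so does $B_v$. Taking $B$ to be the true neighborhood shows that, for all $x$,
$$\Big|\hat L_v(x_{B_v})-h_v-\sum_uJ_{uv}x_u\Big|\le3\zeta.$$
So the couplings on $\tilde G$ have error at most $3\zeta$, and the true couplings outside $\tilde G$ have magnitude at most $3\zeta$. The fields have error $O(\zeta)$.

Let $P^\circ$ be $P$ with the couplings outside $\tilde G$ set to zero. For $\lambda\le1$, apply Lemma 2 or Lemma 3 to $(P,P^\circ)$ on $G$, and to $(P^\circ,\tilde P)$ on $\tilde G$. Both graphs have degree at most $\Delta$, so the upper bounds follow.

For the logarithmic lower bound, assume that four divides $n$, leaving up to three vertices isolated otherwise. For a perfect matching $\mathcal M$, put coupling $20\epsilon$ on its edges and use no fields. A random perfect matching shares at least $n/4$ edges with a given one with probability at most $2^{n/2}(n/2)^{-n/4}$. A greedy choice therefore gives $e^{\Omega(n\log n)}$ matchings, any two of which share fewer than $n/4$ edges.

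The $1$-Lipschitz function $\frac1n\sum_{uv\in\mathcal M}\mathbb 1[x_u=x_v]$ shows that these models are at least $\frac18\tanh(20\epsilon)>2\epsilon$ apart. Their KL-divergences are $O(n\epsilon^2)$, and Fano's inequality applies.

For $\lambda>1$, the lower bound is Theorem 10. For the upper bound, run the total variation estimator for each of the $n^{O(n)}$ graphs. Then select among the outputs by a Scheffé tournament, using $O(n\log n/\epsilon^2)$ fresh samples (Devroye & Lugosi, 2001). □

## 6 Related Work

### 6.1 Learning Graphical Models

Abbeel et al. (2005) measure error by KL-divergence and do not consider earthmover distance. Our estimator is theirs, and Proposition 1 is the mechanism behind their size-independent bound. Their bound holds at every fixed temperature. For $\lambda>1$, Theorem 10 therefore separates the two per-variable criteria by a factor of order $n$.

Devroye et al. (2020) determine the minimax rate in total variation. Their lower bound does not imply ours: product distributions already need linearly many samples in total variation, but only $O(\epsilon^{-2})$ in $\bar d$. Bresler (2015) and Klivans and Meka (2017) give efficient structure learning algorithms with logarithmic sample complexity at every fixed temperature.

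Moitra et al. (2021) learn high-temperature Markov random fields with hidden vertices in earthmover distance, in polynomial time. Their lower bounds are computational, as is the phase transition for learning to sample found by Risteski and Vuong (2026). Ours hold for fully observed models and unlimited computation.

The closest results on sample complexity concern quantum states. Rouzé and Stilck França (2024) obtain Wasserstein tomography from polylogarithmically many copies under a transportation inequality of the kind developed by Marton (1996). Onorati et al. (2023) assume exponential decay of correlations and an approximate Markov property. Corollary 12 shows that locality and a fixed positive temperature cannot replace these assumptions.

### 6.2 Phase Transitions and Clustering

The telescoping in Lemmas 2 and 3 comes from the self-avoiding walk tree of Weitz (2006). Recursive couplings were used by Goldberg et al. (2005), and Chen and Feng (2024) prove bounds of the form of Eqn. (2) for two-spin systems. The case $\lambda<1$ is thus a short consequence of known tools. Our main contributions are the bound at $\lambda=1$ and the lower bounds of Section 4.

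Phase gadgets were used by Sly (2010) and Sly and Sun (2014) to prove hardness of approximate counting. Representing a factor with one hidden unit per assignment is standard (Le Roux & Bengio, 2008). The clustering of approximate codewords in Eqn. (7) is also known, and is used by Anshu et al. (2023).

El Alaoui et al. (2023) show, for spherical spin glasses, that shattering into clusters makes a Gibbs measure sensitive to its parameters in Wasserstein distance. Lemma 5 uses the same intuition. Sensitivity alone does not give a sample lower bound, since the weights of two competing phases are sensitive but easy to estimate. The additional ingredient is Eqn. (6), which shows that linearly many directions must be estimated at once.

## 7 Discussion

For a known graph and fixed accuracy, the sample complexity of earthmover learning is constant up to and including the uniqueness threshold, and linear beyond it. The canonical estimator achieves a size-independent bound for exactly those $(\Delta,\beta)$ for which any estimator can.

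Three quantitative gaps remain. At $\lambda=1$, the exponent of $1/\epsilon$ lies between two and eight. For unknown graphs with $\lambda>1$, our bounds differ by a factor of $\log n$. On grids, the lower bound falls short of linear by a factor of $\log^2n$, and it uses a constant alphabet larger than two. We have not tracked the constants, including $\epsilon_0$, as $\lambda$ approaches one.

Finally, our hard Ising models use couplings of both signs. We do not know the sample complexity for ferromagnetic models beyond the threshold.
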